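# Approximating k-cuts using network strength: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-cut of a connected graph with non-negative edge weights is a set of edges whose deletion leaves at least k components. Ravi and Sinha [European Journal of Operational Research 186 (2008) 77–90] find one by repeatedly splitting a component of least strength. They prove that its weight is at most twice a Lagrangean lower bound, and hence at most twice the optimum.

We give a short proof of this theorem. The structure theory of the relaxation is replaced by one induction, which uses only the pigeonhole principle and the definition of strength. The proof allows arbitrary tie-breaking and gives the known sharper factor $2-2/n$ on graphs with $n$ vertices. The only result we quote is Cunningham's algorithm for computing strength, and it is needed only for the running time.

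*Keywords:* Graph partitioning; Approximation algorithm; Network strength; Lagrangean relaxation

## 1. Introduction

A natural way to cut a graph into many pieces is to make, again and again, the cut of least weight per additional piece. This least ratio is called the *strength*. The last cut may create more pieces than are wanted, in which case only a portion of it is used. The resulting procedure is Algorithm LkC of Ravi and Sinha [12], whose main theorem says that it is a 2-approximation for the k-cut problem.

The cost of the algorithm is easy to express in terms of the strengths it encounters. The work lies in showing that the same strengths bound the optimum from below. The earlier proofs known to us do so by showing that the algorithm's edge sets yield an optimal solution of a relaxation. This paper proves the lower bound directly.

### 1.1. Problem definition

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ vertices with edge weights $s_e\ge 0$, and $k$ is an integer with $2\le k\le n$. (For $k=1$ there is nothing to cut.) An edge set $A$ is a *k-cut* if $G-A$ has at least $k$ components. We write $A^*$ for a k-cut of least total weight.

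### 1.2. Related work

The problem is NP-hard when $k$ is part of the input [7]. Saran and Vazirani [13] obtained the factor $2-2/k$ by different algorithms, based on minimum cuts. Under the Small Set Expansion Hypothesis, achieving any constant factor below 2 is NP-hard [8].

The approach studied here goes back to Narayanan, Roy and Patkar [11], who obtained the factor $2-2/n$ from Narayanan's principal sequence of partitions [10]. Barahona [1] and Ravi and Sinha [12] reached it through Lagrangean relaxation, and Chandrasekaran and Wang [4] analyzed it for several classes of submodular functions. Chekuri, Quanrud and Xu [5] gave a short proof of the integrality gap of the linear relaxation of Naor and Rabani [9], with variables in $[0,1]$. They also showed that its value equals the Lagrangean bound. Section 5.1 compares these proofs with ours.

The pattern of our induction comes from the analysis of greedy splitting by Zhao, Nagamochi and Ibaraki [14]. They find a part of the greedy partition that meets two parts of a comparison partition, and then pass to a comparison partition with one part fewer. Merging all the parts that meet a set of high strength is a familiar step in the theory of principal partitions [10]; see Chan et al. [2] for a description of the principal sequence through such sets. The averaging argument for the last round is that of [11,12].

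Our contribution is to combine the induction with the max–min definition (2) below, which makes the structure theory unnecessary. We have not seen this argument elsewhere.

### 1.3. This paper: results and organization

We prove that Algorithm LkC, with any tie-breaking, returns a k-cut of weight at most $2-2/n$ times the Lagrangean lower bound. This contains Theorem 4.2 of [12], as well as the comparison with the lower bound made in its proof.

Section 2 fixes notation. Section 3 proves the lower bound. Section 4 applies it to the algorithm and then identifies it with the Lagrangean bound. Section 5, on which the main proof does not depend, gives comparisons and two quick consequences.

## 2. Preliminaries

### 2.1. Notation

For $A\subseteq E$, let $s(A)$ be its total weight and $\kappa(A)$ the number of components of $G-A$. For a partition $\mathcal P$ of $V$ into non-empty parts, let $s(\mathcal P)$ be the total weight of the edges joining different parts. If $\mathcal P$ is the partition into the components of $G-A$, then $s(\mathcal P)\le s(A)$.

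### 2.2. Strength of a graph

Let $C$ be a connected subgraph of $G$, and let $\kappa_C(B)$ count the components of $C-B$. The *strength* of $C$ is

$$\sigma(C)=\min_{B\subseteq E(C):\ \kappa_C(B)\ge 2}\ \frac{s(B)}{\kappa_C(B)-1},$$

with $\sigma(C)=\infty$ if $C$ is a single vertex. Suppose that the vertices of $C$ are divided into $m\ge2$ non-empty groups, and let $B$ be the set of edges of $C$ between different groups. Then $\kappa_C(B)\ge m$, so

$$s(B)\ \ge\ (m-1)\,\sigma(C). \tag{1}$$

Cunningham [6] showed that, for rational weights, $\sigma(C)$ and a set attaining it can be computed in polynomial time.

## 3. The lower bound

Consider how strong the weakest component can be when at most $t$ components are allowed. For $1\le t\le n-1$, define

$$\tau_t=\max_{A\subseteq E:\ \kappa(A)\le t}\ \ \min_{C\text{ a component of }G-A}\ \sigma(C). \tag{2}$$

The set $A=\emptyset$ is always a candidate, and $\tau_t$ is finite because $t<n$ forces a component with more than one vertex. Raising $t$ only adds candidates, so

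$$0\le\tau_1\le\tau_2\le\dots\le\tau_{n-1}.$$

Put $L(\ell)=\tau_1+\dots+\tau_{\ell-1}$ for $1\le \ell\le n$, with $L(1)=0$.

**Lemma 3.1.** *Every partition $\mathcal P$ of $V$ into $\ell$ parts has $s(\mathcal P)\ge L(\ell)$. Consequently, $s(A)\ge L(\kappa(A))$ for every $A\subseteq E$.*

**Proof.** We use induction on $\ell$, the case $\ell=1$ being trivial. For $\ell\ge2$, let $F$ be an edge set attaining $\tau_{\ell-1}$. Since $G-F$ has fewer than $\ell$ components, one of them, say $C$, meets $m\ge2$ parts of $\mathcal P$. By (1), the edges of $C$ between these parts weigh at least $(m-1)\tau_{\ell-1}$.

Merge the $m$ parts into one. The new partition $\mathcal P'$ has $\ell-m+1$ parts and cuts no edge of $C$. Therefore

$$s(\mathcal P)\ \ge\ s(\mathcal P')+(m-1)\tau_{\ell-1}\ \ge\ (\tau_1+\dots+\tau_{\ell-m})+(\tau_{\ell-m+1}+\dots+\tau_{\ell-1})\ =\ L(\ell).\qquad\square$$

## 4. Algorithm

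Fig. 1 restates the algorithm of [12]. All ties may be broken arbitrarily.

> **Algorithm LkC**
>
> 1. Set $A_0=\emptyset$ and $i=0$.
> 2. As long as $\kappa(A_i)<k$, increase $i$ by one and perform a round:
>    - choose a component $C_i$ of $G-A_{i-1}$ of least strength;
>    - choose $B_i\subseteq E(C_i)$ attaining $\sigma(C_i)$;
>    - set $A_i=A_{i-1}\cup B_i$.
> 3. If $\kappa(A_i)=k$, return $A_i$.
> 4. Otherwise, let the *shore* of a component $S$ of $C_i-B_i$ be the set of edges of $B_i$ with exactly one end in $S$. Return $A_{i-1}$ together with the $k-\kappa(A_{i-1})$ lightest shores.

*Fig. 1. The algorithm of Ravi and Sinha.*

Each round starts with fewer than $k\le n$ components, so one of them can be split. There are at most $k-1$ rounds, each needing fewer than $k$ strength computations. The running time is therefore polynomial. The numbers $\tau_t$ are used only in the analysis.

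### 4.1. Analysis

Let $i$ be the last round. Write $k_j=\kappa(A_j)$ and $\lambda_j=\sigma(C_j)$, so that

$$s(B_j)=(k_j-k_{j-1})\,\lambda_j. \tag{3}$$

Let $r=k-k_{i-1}$ be the number of components still needed when the last round begins, and put

$$\underline s=s(A_{i-1})+r\lambda_i. \tag{4}$$

By (3), this is the quantity denoted $\underline s(G,k)$ in [12].

**Lemma 4.1.** $\underline s\le L(k)\le s(A^*)$.

**Proof.** By (3) and (4), $\underline s$ is a sum with one term for each $t=1,\dots,k-1$, namely $\lambda_j$ for the round $j$ with $k_{j-1}\le t<k_j$. The set $A_{j-1}$ is a candidate in the definition of $\tau_t$, and its value there is $\lambda_j$. Hence $\lambda_j\le\tau_t$, and summing gives the first inequality. The second follows from Lemma 3.1, since $\kappa(A^*)\ge k$. $\square$

**Theorem 4.2.** *Algorithm* LkC *returns a k-cut of weight at most*

$$\left(2-\frac2n\right)\underline s\ \le\ \left(2-\frac2n\right)s(A^*).$$

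*If it stops in Step 3, the cut is optimal.*

**Proof.** A set returned in Step 3 is a k-cut of weight exactly $\underline s$, so it is optimal by Lemma 4.1.

In Step 4, the graph $C_i-B_i$ has $m=k_i-k_{i-1}+1$ components, and $r<m\le n$. Deleting $r$ shores detaches $r$ of these from one another and from the non-empty remainder of $C_i$. The output is thus a k-cut.

No edge lies in more than two shores, so the weights of the $m$ shores sum to at most $2s(B_i)=2(m-1)\lambda_i$. The $r$ lightest account for at most a fraction $r/m$ of this sum. The output therefore weighs at most

$$s(A_{i-1})+\left(2-\frac2m\right)r\lambda_i\ \le\ \left(2-\frac2n\right)\underline s,$$

and Lemma 4.1 completes the proof. $\square$

### 4.2. The Lagrangean bound

The approximation guarantee is now proved. We next check that the bound it uses is the value of the Lagrangean relaxation of [1,12]. That value is $\max_{b\ge0}g'(b)$, where

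$$g'(b)=\min_{A\subseteq E}\ \bigl[\,s(A)+b\,(k-\kappa(A))\,\bigr]. \tag{5}$$

**Corollary 4.3.** $\ \max_{b\ge0}g'(b)=\underline s=L(k)$.

**Proof.** Since the $\tau_t$ are non-decreasing, $L(\ell)+\tau_{k-1}(k-\ell)\ge L(k)$ for $1\le\ell\le n$. Lemma 3.1 then gives $g'(\tau_{k-1})\ge L(k)$.

Conversely, let $\theta=r/(k_i-k_{i-1})\in(0,1]$, so that $k=(1-\theta)k_{i-1}+\theta k_i$. For any $b$, average the bracket in (5) over $A_{i-1}$ and $A_i$ with weights $1-\theta$ and $\theta$. The terms in $b$ cancel, leaving

$$g'(b)\le s(A_{i-1})+\theta\, s(B_i)=\underline s\le L(k).\qquad\square$$

## 5. Discussion and comparison with other proofs

### 5.1. Comparison with earlier analyses

Ravi and Sinha reach the inequality $\underline s\le s(A^*)$ through seven statements: the six in Section 3 of [12], and their Lemma 4.1. They perturb the weights to remove ties, use supermodularity of $\kappa$ to nest the minimizers of (5), confine each change to one component, and identify the next breakpoint with a strength. Our Lemmas 3.1 and 4.1 replace all of these steps.

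The derivation of the lower bound in [4, Lemma 3.2] is short, but it starts from the existence theorem for the principal sequence, quoted there from [10,11]. A recent direct treatment of nesting for graphs, by Chandrasekaran and Sagar [3, Section 6.1], uncrosses pairs of optimal partitions.

The integrality gap proof of [5, Section 5] rounds an optimal solution of a linear program, using strong duality and complementary slackness. Its connection with Algorithm LkC and the Lagrangean bound takes a further argument through the principal sequence and recursive tree packings [5, Section 6].

The present proof uses no perturbation, submodularity, breakpoints, tree packings or linear programming duality. It does not even need to show that the strengths $\lambda_j$ are non-decreasing. The reason is that (2) maximizes over *all* edge sets with few components. Both the monotonicity of $\tau_t$ and the comparison $\lambda_j\le\tau_t$ then hold by definition.

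The usual structural facts follow afterwards. Take $k=n$. Corollary 4.3 forces equality in every term in the proof of Lemma 4.1, so $\lambda_j=\tau_t$ whenever $k_{j-1}\le t<k_j$. Hence the $\lambda_j$ are non-decreasing and $s(A_j)=L(k_j)$. For $1\le j<i$ and $\lambda_j\le b\le\lambda_{j+1}$, the function $L(\ell)-b\ell$ is least at $\ell=k_j$, so Lemma 3.1 shows that $A_j$ minimizes (5). Thus the $\tau_t$ are the familiar critical values, listed with multiplicity.

### 5.2. Comparison with the Saran–Vazirani algorithm

The splitting algorithm of [13] deletes a lightest edge set that disconnects some component, and repeats until there are at least $k$ components. Its known guarantee is $2-2/k$ times the optimum. Definition (2) also compares it with the Lagrangean bound.

**Proposition 5.1.** *The splitting algorithm returns a k-cut of weight at most $(2-2/n)L(k)$.*

**Proof.** When there are $t<k$ components, one of them has strength at most $\tau_t$. The lightest shore of a set attaining this strength disconnects that component. By the averaging in Theorem 4.2, it weighs at most $(2-2/n)\tau_t$. Each value of $t$ occurs at most once, and summing gives the bound. $\square$

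### 5.3. Approximate strength computations

Since the proof never asks the sets $A_j$ to be optimal for a relaxation, it tolerates inexact choices.

**Proposition 5.2.** *Let $\alpha\ge1$. Suppose that round $j$ of Algorithm* LkC *chooses any component $C_j$ and disconnecting set $B_j\subseteq E(C_j)$ such that $s(B_j)/(k_j-k_{j-1})$ is at most $\alpha$ times the least strength of a component of $G-A_{j-1}$. Then the output is a k-cut of weight at most $\alpha(2-2/n)L(k)$.*

**Proof.** Define $\lambda_j$ by (3) and $\underline s$ by (4). The proof of Lemma 4.1 now gives $\lambda_j\le\alpha\tau_t$, and so $\underline s\le\alpha L(k)$. The argument that the output is a k-cut of weight at most $(2-2/n)\underline s$ is unchanged. $\square$

### 5.4. Limitations

The algorithm and its approximation factor are not new, and no algorithm can have a better worst-case factor against this lower bound. In the standard example of a unit-weight cycle with $k=2$, the optimum is $2$, while $L(2)=\sigma(G)=n/(n-1)$. We also treat only graphs, and make no claim about the submodular generalizations in [4,11].

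## 6. Conclusion

The guarantee for Algorithm LkC rests on two facts about the numbers $\tau_t$. Every k-cut weighs at least $\tau_1+\dots+\tau_{k-1}$, by merging parts. The algorithm pays at most $2\tau_t$ for its $t$-th additional component, by the definition of $\tau_t$ and an average over shores. The value of the Lagrangean relaxation, and the optimality of the algorithm's edge sets for it, follow from the same argument.
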